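# ON THE EXACTNESS OF STRONG STATIONARITY FOR STRONGLY REGULAR EQUILIBRIA OVER POLYHEDRAL AND SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

We study mathematical programs with equilibrium constraints in which the equilibrium is a strongly regular variational inequality and the controls range over a closed convex set. Strong stationarity corresponds to an inner approximation of the Fréchet normal cone to the feasible set, which is known to be exact under a rank condition. We prove that this condition is also necessary whenever the constraint set of the variational inequality is $C^2$-reducible to a product of a polyhedral and a symmetric cone. This covers polyhedra as well as nondegenerate second-order cone and semidefinite constraints. If the condition fails at a feasible point, then for some smooth objective this point is the unique minimizer and is M-stationary but not strongly stationary. For reductions to arbitrary closed convex cones, we obtain the same conclusion when the rank defect is one and a positive definiteness assumption holds.

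*Keywords:* mathematical programs with equilibrium constraints, S-stationary points, M-stationary points, Fréchet normal cone, symmetric cones

*Classification:* 90C30, 90C33, 49J53

## 1. INTRODUCTION

Local solutions of *mathematical programs with equilibrium constraints* (MPECs) are M-stationary under mild assumptions. The sharper concept of S(trong)-stationarity excludes all first-order descent directions, but minimizers need not satisfy it ([13, 18]). It is a necessary optimality condition for every smooth objective precisely when a certain inner approximation of the Fréchet normal cone to the feasible set is exact.

Henrion, Outrata and Surowiec [12, Theorem 3.1] proved exactness for strongly regular variational inequalities (VIs) over polyhedra without control constraints. They assumed that the state Jacobian maps the critical cone into the range of the control Jacobian. Conic equilibria with a surjective control Jacobian were treated in [14], and conic complementarity constraints under linear independence conditions in [6, 19]. Gfrerer and Outrata [11, Theorem 4] established exactness for any metrically subregular system $G(u)\in D$ whose Jacobian has full rank modulo a subspace leaving the tangent cone to $D$ invariant. For general systems this rank condition is not necessary, and weaker sufficient conditions were developed by Pang and Fukushima [15] and by Benko and Gfrerer [2, 3].

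Our purpose is to show that no weakening is possible for strongly regular VIs over sets which are $C^2$-reducible to a product of a polyhedral and a symmetric cone. In this class the rank condition characterizes exactness, also in the presence of convex control constraints (Theorem 3.1). Sufficiency is due to [11]; the contribution is necessity, above all for nonpolyhedral cones. We translate exactness into a property of the extreme rays of a linear section of a cone, as is done for rank-one generated cones in [1]. We then show that this property rules out curvature effects along extreme rays and is therefore stable under perturbations of the section. A connectedness argument finishes the proof. Theorem 3.6 gives a partial result for arbitrary closed convex cones.

For a set $K$ in a Euclidean space, $K^-$ is its negative polar cone and $K^+:=-K^-$. We write $\operatorname{lin}K$ for the lineality space of a convex cone, $\Pi_K$ for the metric projection and $\operatorname{gph}$ for a graph. A closed convex cone is *proper* if it is pointed and has nonempty interior. Polars of a cone given in a subspace are taken in that subspace.

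## 2. PROBLEM FORMULATION AND PRELIMINARIES

Let $X\subseteq\mathbb R^s$ and $C\subseteq\mathbb R^r$ be closed and convex. We consider the MPEC

$$\min\{f(x,z)\mid (x,z)\in\Omega\},\qquad \Omega:=\{(x,z)\mid x\in X,\ z\in S(x)\},\tag{1}$$

where $S(x)$ is the solution set of

$$0\in F(x,z)+N_C(z)\tag{2}$$

and $f$, $F$ are continuously differentiable. The contingent cone is denoted by $T$, its polar, the Fréchet normal cone, by $\widehat N$, and the limiting normal cone by $N$ (see [17]).

Fix $(\bar x,\bar z)\in\Omega$ and put $\bar F:=F(\bar x,\bar z)$. Derivatives of $f$ and $F$ are always evaluated at this point. The point is *S-stationary* if

$$-\nabla f=\big(x^*-\nabla_x^TF\,v^*,\ z^*-\nabla_z^TF\,v^*\big)\tag{3}$$

for some $x^*\in N_X(\bar x)$ and $(z^*,v^*)\in\widehat N_{\operatorname{gph}N_C}(\bar z,-\bar F)$. With the limiting normal cone in place of $\widehat N$, one obtains *M-stationarity*.

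The following two assumptions are in force throughout.

**(A1)** $C$ is *$C^2$-reducible* at $\bar z$ to a closed convex cone $\Theta$. That is, $C$ coincides near $\bar z$ with $g^{-1}(\Theta)$, where $g$ is of class $C^2$, $g(\bar z)=0$ and $\nabla g(\bar z)$ is surjective.

**(A2)** Equation (2) is *strongly regular* at $(\bar x,\bar z)$. That is, the inverse of $z\mapsto\bar F+\nabla_zF(z-\bar z)+N_C(z)$ has a single-valued Lipschitz localization around $(0,\bar z)$.

By [16, Theorem 2.1], (A2) provides a single-valued Lipschitz localization $\sigma$ of $S$.

A *symmetric cone* is the cone of squares of a Euclidean Jordan algebra. We call a cone a *PS-cone* if it is linearly isomorphic to the product of a convex polyhedral cone and a symmetric cone, either of which may be trivial. Assumption (A1) holds with a PS-cone for every convex polyhedron. It also holds with a PS-cone if $C=h^{-1}(D)$, where $h$ is $C^2$, $D$ is a product of polyhedra, second-order cones and semidefinite cones, and $\bar z$ is nondegenerate, i.e., $\operatorname{Im}\nabla h(\bar z)+\operatorname{lin}T_D(h(\bar z))$ is the whole space (see [4, 5]).

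Near $\bar z$ one has $N_C(z)=\nabla^Tg(z)N_\Theta(g(z))$. Hence there is a unique $\bar\lambda\in\Theta^-$ with $-\bar F=\nabla^Tg(\bar z)\bar\lambda$. We set

$$H:=\nabla^2\langle\bar\lambda,g\rangle(\bar z),\qquad A:=\nabla_zF+H,\qquad B:=\nabla_xF,\qquad Q:=T_X(\bar x).$$

With $\Theta_0:=\Theta\cap\bar\lambda^\perp$, the critical cone is

$$K:=T_C(\bar z)\cap\bar F^\perp=\nabla g(\bar z)^{-1}(\Theta_0).$$

For a closed convex cone $M$ in a Euclidean space $E$, let

$$\Gamma(M):=\{(v,y)\in M\times M^+\mid\langle v,y\rangle=0\}.$$

We call a subspace $U\subseteq E^2:=E\times E$ *regular* for a set $Y\subseteq E^2$ if $\dim U=\dim E$ and, for some $\kappa>0$,

$$\|\xi-\xi'\|\le\kappa\operatorname{dist}(\xi-\xi',U)\qquad\forall\,\xi,\xi'\in Y.\tag{4}$$

The next statement collects known first-order information (cf. [10] for part (a)). We include the short proof.

**Proposition 2.1.** The following assertions hold.

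(a) $T_{\operatorname{gph}N_C}(\bar z,-\bar F)=\{(v,Hv-y)\mid(v,y)\in\Gamma(K)\}$.

(b) The subspace $\operatorname{gph}A$ is regular for $\Gamma(K)$.

(c) $T_\Omega(\bar x,\bar z)=\{(d,v)\mid d\in Q,\ (v,Av+Bd)\in\Gamma(K)\}$.

*Proof.* By Moreau's decomposition, $(\Pi_\Theta,\Pi_{\Theta^-})$ is a bi-Lipschitz parametrization of $\operatorname{gph}N_\Theta$. At the point $\bar\lambda\in\Theta^-$, the directional derivative of $\Pi_{\Theta^-}$ is the projection onto $T_{\Theta^-}(\bar\lambda)=\Theta_0^-$ ([20]). So the contingent cone to $\operatorname{gph}N_\Theta$ at $(0,\bar\lambda)$ is $\operatorname{gph}N_{\Theta_0}$, and each of its elements is the right derivative of a curve in $\operatorname{gph}N_\Theta$.

Locally, $\operatorname{gph}N_C$ is the image of $\{(z,\lambda)\mid\lambda\in N_\Theta(g(z))\}$ under the $C^1$ embedding $(z,\lambda)\mapsto(z,\nabla^Tg(z)\lambda)$. Since $g$ is a submersion and $N_K(v)=\nabla^Tg(\bar z)N_{\Theta_0}(\nabla g(\bar z)v)$, we obtain (a), and again all tangents are derivatives of curves.

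Applying (A2) along two such curves gives a constant $\kappa_0$ with

$$\|v-v'\|\le\kappa_0\|A(v-v')-(y-y')\|\qquad\forall\,(v,y),(v',y')\in\Gamma(K).$$

This implies (b).

The inclusion "$\subseteq$" in (c) follows from (a). Conversely, let $(d,v)$ belong to the right-hand side. As $\sigma$ is Lipschitz, there is some $v'$ with $(d,v')\in T_\Omega(\bar x,\bar z)$, and (b) forces $v'=v$. □

Since $\operatorname{conv}\Gamma(K)=K\times K^+$, part (a) shows that $(z^*,v^*)\in\widehat N_{\operatorname{gph}N_C}(\bar z,-\bar F)$ if and only if $z^*+Hv^*\in K^-$ and $v^*\in K$. Thus S-stationarity means $-\nabla f\in\mathcal N$, where

$$\mathcal N:=\{(x^*-B^Tv^*,\ u^*-A^Tv^*)\mid x^*\in Q^-,\ u^*\in K^-,\ v^*\in K\}\subseteq\widehat N_\Omega(\bar x,\bar z).\tag{5}$$

For polyhedral $C$, affine $g$ and $X=\mathbb R^s$, this is inclusion (16) of [12].

## 3. EXACTNESS OF THE APPROXIMATION OF $\widehat N_\Omega$

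### 3.1. The main result and a reduction

**Theorem 3.1 (characterization of exactness).** Let (A1) and (A2) hold, and let $\Theta$ be a PS-cone. Then the following statements are equivalent:

1. $\widehat N_\Omega(\bar x,\bar z)=\mathcal N$;
2. $\widehat N_\Omega(\bar x,\bar z)=\operatorname{cl}\mathcal N$;
3. the rank condition

$$B(\operatorname{lin}Q)+A(\operatorname{lin}K)+K^\perp=\mathbb R^r\tag{6}$$

is satisfied.

The proof is completed in Section 3.2. The codimension of the left-hand side of (6) will be called the *defect* and denoted by $\delta$.

We repeatedly use an elementary fact: if sums of elements of a pointed closed convex cone remain bounded, then so do the summands. By Carathéodory's theorem, a closed cone contained in a pointed closed convex cone therefore has a closed convex hull.

Given a proper cone $M$ in $E$, we call a subspace $V\subseteq E^2$ *exact* (for $M$) if

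$$V\cap(M\times M^+)=\operatorname{conv}(V\cap\Gamma(M)).$$

A generator of an extreme ray of $V\cap(M\times M^+)$ will be called *extreme*. Thus $V$ is exact if and only if all its extreme elements lie in $\Gamma(M)$.

**Lemma 3.2.** Let $M'$ be a proper cone in a subspace $E'$ of $E$. Let $R\subseteq E^2$ be a subspace orthogonal to $(E')^2$ with $\dim R=\dim E-\dim E'$, and let $U$ be regular for $R+\Gamma(M')$. Then

(a) $U+R+\Gamma(M')=E^2$;

(b) for each subspace $V\supseteq U$, the codimension of $(V+R)\cap(E')^2$ in $(E')^2$ equals that of $V+R$ in $E^2$;

(c) $(U+R)\cap(E')^2$ is regular for $\Gamma(M')$ in $(E')^2$.

*Proof.* By Moreau's decomposition, $R+\Gamma(M')$ is homeomorphic to $E$. By (4), the quotient map onto $E^2/U$ is injective on this set. The image is therefore open, by invariance of domain. It is also a cone containing $0$, so it is the whole quotient. This proves (a), and (b) follows from $V+R+(E')^2=E^2$.

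Inequality (4) gives $U\cap R=\{0\}$. By (b), the subspace in (c) thus has dimension $\dim E'$. Finally, for $\xi,\xi'\in\Gamma(M')$, $u\in U$ and $\rho\in R$,

$$\|\xi-\xi'\|\le\|(\xi-\rho)-\xi'\|\le\kappa\|\xi-\xi'-(u+\rho)\|.\qquad\square$$

**Proposition 3.3 (reduction to a linear section).** Let $\Theta$ be any closed convex cone. Put

$$E:=\operatorname{span}K\cap(\operatorname{lin}K)^\perp,\qquad M:=K\cap E,\qquad R:=\operatorname{lin}K\times K^\perp,$$

$$\widetilde V:=\{(v,Av+Bd)\mid v\in\mathbb R^r,\ d\in\operatorname{lin}Q\},\qquad V:=(\widetilde V+R)\cap E^2.$$

Then $V$ has codimension $\delta$ in $E^2$ and contains a subspace which is regular for $\Gamma(M)$. Moreover:

(a) if $\delta=0$, then $\widehat N_\Omega(\bar x,\bar z)=\mathcal N$;

(b) if $\widehat N_\Omega(\bar x,\bar z)=\operatorname{cl}\mathcal N$, then $V$ is exact for $M$.

*Proof.* The cone $M$ is proper in $E$, and $\Gamma(K)=R+\Gamma(M)$. The surjection $(v,y)\mapsto y-Av$ has kernel $\operatorname{gph}A\subseteq\widetilde V$ and maps $\widetilde V+R$ onto the left-hand side of (6). So $\widetilde V+R$ has codimension $\delta$, and the first assertion follows from Proposition 2.1(b) and Lemma 3.2.

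Let $\Phi(d,v):=(d,v,Av+Bd)$ and $R':=\operatorname{lin}Q\times R$. Then

$$T_\Omega(\bar x,\bar z)=\Phi^{-1}(Q\times\Gamma(K)),\qquad\mathcal N=\Phi^T\big[(Q\times K\times K^+)^-\big].$$

Both $Q\times\Gamma(K)$ and its convex hull $Q\times K\times K^+$ are invariant under translations by $R'$.

(a) This is a case of [11, Theorem 4]; we give a direct argument. If $\delta=0$, then $\operatorname{Im}\Phi+R'$ is the whole space. A Fréchet normal $p^*$ vanishes on the subspace $\Phi^{-1}(R')$. Hence $\psi(\Phi p+\rho):=\langle p^*,p\rangle$, $\rho\in R'$, is a well-defined linear functional. It is nonpositive on $Q\times\Gamma(K)$, so $p^*=\Phi^T\psi\in\mathcal N$.

(b) Taking polars yields

$$\Phi^{-1}(Q\times K\times K^+)=\operatorname{cl}\operatorname{conv}\Phi^{-1}(Q\times\Gamma(K)).$$

Apply $\Phi$, followed by the orthogonal projection onto $(R')^\perp$. With $W$ denoting the range of this composition and $Q_0:=Q\cap(\operatorname{lin}Q)^\perp$, we get

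$$W\cap(Q_0\times M\times M^+)\subseteq\operatorname{cl}\operatorname{conv}\big[W\cap(Q_0\times\Gamma(M))\big].$$

The closure is superfluous, since $Q_0\times M\times M^+$ is pointed. Furthermore, $V=\{\xi\in E^2\mid(0,\xi)\in W\}$, and a sum of elements of $Q_0$ vanishes only if all summands do. Hence $V$ is exact. □

### 3.2. Polyhedral and symmetric cones

Let $M$ be a proper PS-cone in an $n$-dimensional space $E$. Write $P:=M\times M^+$ and $\Gamma:=\Gamma(M)$. Regularity and exactness are unaffected by a linear change of $v$ combined with the inverse adjoint change of $y$. So we may assume

$$E=E^0\times\dots\times E^m,\qquad M=M^0\times\dots\times M^m,$$

where $M^0$ is polyhedral and, for $i\ge1$, $M^i$ is the self-dual cone of squares of a simple Euclidean Jordan algebra $(E^i,\circ)$ with the trace inner product. Components are indicated by superscripts.

We need the following standard facts about $E^i$, $i\ge1$ (see [8, Chapters II–IV]).

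**(J1)** Each element has the form $\sum\lambda_jc_j$ for a Jordan frame $(c_j)$ of primitive idempotents, and it lies in $M^i$ if and only if all $\lambda_j\ge0$. The automorphisms of $E^i$ form a compact group of orthogonal maps, which acts transitively on ordered frames.

**(J2)** A frame induces the orthogonal Peirce decomposition $E^i=\bigoplus_{j\le k}J_{jk}$ with $J_{jj}=\mathbb Rc_j$. For $j<k$, the space $J_{jk}$ is nonzero, and its elements satisfy $c_j\circ\theta=c_k\circ\theta=\theta/2$ and $c_l\circ\theta=0$ for $l\ne j,k$. For index sets $\alpha,\beta$, let $J_{\alpha\beta}$ be the sum of the corresponding Peirce spaces. Then $M_\alpha:=M^i\cap J_{\alpha\alpha}$ is a symmetric cone in $J_{\alpha\alpha}$. If $v=\sum_{j\in\alpha}\lambda_jc_j$ with all $\lambda_j>0$, then $M_\alpha$ is the smallest face containing $v$, and $M^i\cap v^\perp=M_{\alpha^c}$. In particular, orthogonal elements $v,y\in M^i$ have a common frame and satisfy $v\circ y=0$.

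**(J3)** Linear combinations of commutators of multiplication operators are skew-symmetric derivations. Their exponentials are automorphisms.

For $\xi\in P$, let $\operatorname{face}(\xi)$ be the smallest face of $P$ containing $\xi$, and let $L_\xi$ be its span. Since $\xi$ is relatively interior to this face, a nonzero $\xi\in V\cap P$ is extreme if and only if $V\cap L_\xi=\mathbb R\xi$. Also, $\xi\in\Gamma$ implies $\operatorname{face}(\xi)\subseteq\Gamma$. Operators on $E$ act on $E^2$ componentwise.

The next lemma describes $\Gamma$ near one of its points. Its polyhedral part is essentially the reduction lemma of [7].

**Lemma 3.4 (local structure of $\Gamma$).** Let $\xi=(v,y)\in\Gamma$, and consider the face $D:=(M\cap y^\perp)\times(M^+\cap v^\perp)$ of $P$. There are a subspace $E_\xi\subseteq E$, a proper PS-cone $M_\xi$ in $E_\xi$ and a linear space $\mathcal D$ of operators, each vanishing on $E^0$ and acting as a skew-symmetric derivation on every other factor, with the following properties. Here $R_\xi:=L_\xi+\mathcal D\xi$, $P_\xi:=M_\xi\times M_\xi^+$, and $\pi$ is the orthogonal projection onto $E_\xi\times E_\xi$.

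(a) $\pi(R_\xi)=\{0\}$ and $\dim R_\xi=n-\dim E_\xi$.

(b) $T_D(\xi)+\mathcal D\xi=R_\xi+P_\xi$ and $\pi(D\cap\Gamma)\subseteq\Gamma(M_\xi)$.

(c) Every element of $R_\xi+\Gamma(M_\xi)$ is the right derivative at $0$ of a curve in $\Gamma$ starting at $\xi$.

(d) If $i\ge1$ and both $v^i$ and $y^i$ are nonzero, then $(\Lambda v^i)\circ y^i\ne0$ for some $\Lambda\in\mathcal D$.

*Proof.* All objects can be formed factor by factor, so it suffices to treat a single factor.

Let $M$ be polyhedral and put $G:=T_M(v)\cap y^\perp$. Then

$$G^+=T_{M^+}(y)\cap v^\perp,\qquad T_D(\xi)=G\times G^+,\qquad L_\xi=\operatorname{lin}G\times G^\perp.$$

Take $\mathcal D:=\{0\}$, $E_\xi:=\operatorname{span}G\cap(\operatorname{lin}G)^\perp$ and $M_\xi:=G\cap E_\xi$. Then $R_\xi+\Gamma(M_\xi)=\Gamma(G)$, and (a), (b) follow. By polyhedrality, $\xi+t\eta\in\Gamma$ for $\eta\in\Gamma(G)$ and small $t\ge0$, which gives (c).

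Now let $E$ be a simple Jordan algebra. Choose a frame and a partition of its indices into consecutive sets $\alpha,\beta,\gamma$ such that

$$v=\sum_{j\in\alpha}\lambda_jc_j,\qquad y=\sum_{k\in\gamma}\mu_kc_k$$

with positive coefficients. The remaining $\lambda_j,\mu_k$ are set to zero. By (J2), $\operatorname{face}(\xi)=M_\alpha\times M_\gamma$ and $D=M_{\alpha\cup\beta}\times M_{\beta\cup\gamma}$. Within its span, $D$ has the normal cone $-(M_\beta\times M_\beta)$ at $\xi$. Therefore

$$T_D(\xi)=R_0+(M_\beta\times M_\beta),\qquad R_0:=(J_{\alpha\alpha}+J_{\alpha\beta})\times(J_{\beta\gamma}+J_{\gamma\gamma}).$$

Take $E_\xi:=J_{\beta\beta}$ and $M_\xi:=M_\beta$, and let $\mathcal D$ be spanned by the derivations

$$\Lambda_\theta w:=4\big(\theta\circ(c_j\circ w)-c_j\circ(\theta\circ w)\big),\qquad\theta\in J_{jk},\ j<k.$$

By (J2), $\Lambda_\theta$ maps $c_j$ to $\theta$, $c_k$ to $-\theta$ and the other members of the frame to $0$. Thus $\Lambda_\theta\xi=((\lambda_j-\lambda_k)\theta,(\mu_j-\mu_k)\theta)$ and

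$$R_\xi=R_0+\sum_{j\in\alpha,\,k\in\gamma}\{(\lambda_j\theta,-\mu_k\theta)\mid\theta\in J_{jk}\}.$$

This proves (a) and the first part of (b). The second part holds because, for $(v',y')\in D$, only the $J_{\beta\beta}$-components contribute to $\langle v',y'\rangle$.

For (c), let $\eta\in L_\xi$, $\Lambda\in\mathcal D$ and $\zeta\in\Gamma(M_\beta)$. The curve $e^{t\Lambda}(\xi+t\eta+t\zeta)$ lies in $\Gamma$ for small $t\ge0$ and has derivative $\eta+\Lambda\xi+\zeta$. For (d), take $j\in\alpha$, $k\in\gamma$ and $0\ne\theta\in J_{jk}$. Then $(\Lambda_\theta v)\circ y=\lambda_j\mu_k\theta/2\ne0$. □

**Proposition 3.5 (there are no proper exact sections).** Let $M$ be a proper PS-cone in $E$ and let $U$ be regular for $\Gamma(M)$. Then $E\times E$ is the only exact subspace containing $U$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. In Steps 1–3, $V\supseteq U$ is any exact subspace and $\xi=(v,y)$ is any of its extreme elements. Then $\xi\in\Gamma$, and we use the notation of Lemma 3.4.

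*Step 1: $V+R_\xi=E\times E$.*

By Lemma 3.4(c), inequality (4) passes from $\Gamma$ to $R_\xi+\Gamma(M_\xi)$, so Lemma 3.2 applies. Since $0\neq\xi\in R_\xi$, we have $\dim E_\xi<n$. By Lemma 3.2(b), (c) and the induction hypothesis, it suffices to show that

$$V_\xi:=(V+R_\xi)\cap(E_\xi\times E_\xi)$$

is exact for $M_\xi$.

Let $\zeta\in V_\xi\cap P_\xi$. By Lemma 3.4(b), there are $\Lambda\in\mathcal D$ and $\eta\in T_D(\xi)$ with $\Lambda\xi+\eta\in V$ and $\pi\eta=\zeta$. Consider the system

$$(\Lambda',\eta')\in\mathcal D\times D,\qquad e^{\Lambda'}\eta'\in V.$$

It satisfies Robinson's constraint qualification at $(0,\xi)$, because $V+\mathcal D\xi+T_D(\xi)=E\times E$ by Lemma 3.2(a). Its contingent cone is therefore given by linearization ([17, Theorem 6.31]). So there are $t_\nu\searrow0$, $\Lambda_\nu\in\mathcal D$ and $\eta_\nu\in D$ with

$$e^{\Lambda_\nu}\eta_\nu\in V,\qquad\Lambda_\nu/t_\nu\to\Lambda,\qquad(\eta_\nu-\xi)/t_\nu\to\eta.$$

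The map $e^{\Lambda_\nu}$ preserves $P$ and $\Gamma$. By exactness of $V$ and Carathéodory's theorem,

$$\eta_\nu=\sum_{j=1}^{2n}\eta_{\nu j},\qquad\eta_{\nu j}\in\Gamma,\qquad e^{\Lambda_\nu}\eta_{\nu j}\in V.$$

As $D$ is a face, $\eta_{\nu j}\in D\subseteq T_D(\xi)$. Hence $\pi\eta_{\nu j}\in\Gamma(M_\xi)$ and $\eta_{\nu j}-\pi\eta_{\nu j}\in R_\xi$.

We have $\sum_j\eta_{\nu j}\to\xi$ and, because $\pi\xi=0$, also $\sum_j\pi\eta_{\nu j}/t_\nu\to\zeta$. Since $P$ and $P_\xi$ are pointed, we may pass to a subsequence along which all these summands converge. In particular,

$$\pi\eta_{\nu j}/t_\nu\to\zeta_j\in\Gamma(M_\xi),\qquad\sum_j\zeta_j=\zeta.$$

The limits of the $\eta_{\nu j}$ lie in $V\cap P$ and add up to the extreme element $\xi$, so they have the form $s_j\xi$. Consequently, the elements

$$\frac{e^{\Lambda_\nu}\eta_{\nu j}-(\eta_{\nu j}-\pi\eta_{\nu j})}{t_\nu}\in V+R_\xi$$

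converge to $s_j\Lambda\xi+\zeta_j$. Since $\Lambda\xi\in R_\xi$, we conclude that $\zeta_j\in V_\xi$. Thus $V_\xi$ is exact.

In the next two steps we use the following observation.

(∗) Let $G$ be a face of $P$ with $\dim(V\cap\operatorname{span}G)=1$. If $h$ is a linear automorphism of $P$ close enough to the identity, then every nonzero element of $V\cap hG$ is extreme.

Indeed, $hG$ is a face, and the dimension of an intersection of subspaces cannot increase under small perturbations.

*Step 2: for each $i\ge1$, one has $v^i=0$ or $y^i=0$.*

Otherwise, choose $\Lambda_0$ according to Lemma 3.4(d) and put $k_t(v',y'):=(e^{t\Lambda_0}v',y')$. The derivative of the map $\mathcal D\times L_\xi\ni(\Lambda,\eta)\mapsto e^\Lambda\eta$ at $(0,\xi)$ has range $R_\xi$. By Step 1 and the implicit function theorem, there is a $C^1$ curve $(\Lambda(t),\eta(t))$ in $\mathcal D\times L_\xi$, starting at $(0,\xi)$, such that

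$$\xi(t):=e^{\Lambda(t)}k_t\eta(t)\in V.$$

For small $t$ we have $\eta(t)\in\operatorname{face}(\xi)$. So $\xi(t)$ is extreme by (∗), and hence lies in $\Gamma$.

The map $(v',y')\mapsto v'^i\circ y'^i$ vanishes on $\Gamma$. Its derivative at $\xi$ therefore annihilates $\dot\xi(0)$ and, by Lemma 3.4(c), all of $R_\xi$. Since $\dot\xi(0)\in(\Lambda_0v,0)+R_\xi$, it follows that $(\Lambda_0v^i)\circ y^i=0$, a contradiction.

*Step 3: $V+L_\xi=E\times E$.*

The space $\mathcal D\xi$ is contained in the sum of those $E^i\times E^i$, $i\ge1$, for which $\xi^i\ne0$. By Step 1, it suffices to show that each of these spaces lies in $V+L_\xi$. By Step 2 and symmetry, we may assume $v^i=0$ and $y^i\ne0$.

Let $c$ be a primitive idempotent of $E^i$ and put $p:=(c,0)$. Then $G:=\operatorname{face}(\xi)+\mathbb R_+p$ is a face of $P$. Suppose that $p\notin V+L_\xi$, so that $V\cap\operatorname{span}G=\mathbb R\xi$. As in Step 2, the implicit function theorem gives a curve in $\mathcal D\times L_\xi$, starting at $(0,\xi)$, with

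$$e^{\Lambda(t)}(\eta(t)+tp)\in V.$$

For small $t>0$ these points are extreme by (∗), and both of their components in $E^i$ are nonzero. This contradicts Step 2. Hence $p\in V+L_\xi$. As primitive idempotents span $E^i$, we have proved

$$y^i\ne0\quad\Longrightarrow\quad E^i\times\{0\}\subseteq V+L_\xi.\tag{7}$$

Now fix one such $p$ and choose $\eta\in L_\xi$ with $p+\eta\in V$. Adding a large multiple of $\xi$ produces a point of $V\cap G$ outside $\operatorname{face}(\xi)$. Since $V\cap G$ is a face of $V\cap P$, it contains an extreme element $\xi'=(v',y')$ outside $\operatorname{face}(\xi)$, and then $v'^i\ne0$. Applying (7) to $\xi'$, with the roles of the two components exchanged, gives

$$\{0\}\times E^i\subseteq V+L_{\xi'}\subseteq V+L_\xi+\mathbb Rp=V+L_\xi.$$

*Step 4: exactness is an open property.*

Let $V\supseteq U$ be exact. Suppose that $V_\nu\to V$, where the $V_\nu$ have the same dimension as $V$ and are not exact. Choose extreme elements $\xi_\nu\notin\Gamma$ of $V_\nu$ of unit length. Passing to a subsequence, we have $\xi_\nu\to\bar\xi\in V\cap P$.

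We construct automorphisms $h_\nu\to\mathrm{Id}$ of $P$ such that, for large $\nu$ along a subsequence,

$$2\xi_\nu-h_\nu\bar\xi\in P.\tag{8}$$

On the two polyhedral components we take the identity; here (8) follows by checking the finitely many defining inequalities. Each Jordan component of $\xi_\nu$ can, by (J1), be written as $a_\nu\sum_j\lambda_{\nu j}c_j$ with a fixed frame and algebra automorphisms $a_\nu$. We may assume $a_\nu\to a$ and $\lambda_{\nu j}\to\lambda_j$. Eventually $\lambda_j\le2\lambda_{\nu j}$, so $a_\nu a^{-1}$ serves on this component.

Choose an extreme element $\xi$ of $V$ in $\operatorname{face}(\bar\xi)$. By (8),

$$h_\nu\operatorname{face}(\xi)\subseteq\operatorname{face}(\xi_\nu).$$

Moreover, $h_\nu\operatorname{face}(\xi)\subseteq\Gamma$. Indeed, the polyhedral components are not moved, and in each Jordan factor one of the two components vanishes by Step 2.

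By Step 3, $V$ and $L_\xi$ are transversal, and $h_\nu^{-1}V_\nu\to V$. Hence there are $\eta_\nu\in L_\xi\cap h_\nu^{-1}V_\nu$ with $\eta_\nu\to\xi$. For large $\nu$ we have $\eta_\nu\in\operatorname{face}(\xi)$, and so

$$0\ne h_\nu\eta_\nu\in\Gamma\cap V_\nu\cap\operatorname{face}(\xi_\nu)=\Gamma\cap\mathbb R_+\xi_\nu.$$

This contradicts $\xi_\nu\notin\Gamma$.

*Step 5: conclusion.*

Lemma 3.2(a) with $R=\{0\}$ gives $U+\Gamma=E\times E$. Writing the negative of an interior point of $P$ as $u+\xi$ with $u\in U$ and $\xi\in\Gamma$, we find $-u\in U\cap\operatorname{int}P$. On the other hand, $U\cap\Gamma=\{0\}$ by (4). So $U$ itself is not exact.

Let $V\supseteq U$ be exact, so that $\dim V>n$. The subspaces of dimension $\dim V$ containing $U$ form a Grassmann manifold $\mathcal G$, which is connected. By Step 4, its exact members form an open subset.

This subset is also closed. Let exact $V_\nu\in\mathcal G$ converge to $V'$, and let $\eta\in V'\cap\operatorname{int}P$. For large $\nu$, the projection of $\eta$ onto $V_\nu$ lies in $P$, so it is a sum of $2n$ elements of $V_\nu\cap\Gamma$. These remain bounded, whence $\eta\in\operatorname{conv}(V'\cap\Gamma)$. Such points $\eta$ are dense in $V'\cap P$, because $U\cap\operatorname{int}P\ne\emptyset$. As $\operatorname{conv}(V'\cap\Gamma)$ is closed, $V'$ is exact.

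Therefore all members of $\mathcal G$ are exact. Let $v$ generate an extreme ray of $M$ and put $\xi:=(v,0)$. Since $\dim V>n$, some $V'\in\mathcal G$ contains $\xi$. Then $\xi$ is extreme for $V'$, and $L_\xi=\mathbb R\xi\subseteq V'$. Step 3 yields $V'=E\times E$, so $\dim V=2n$. □

*Proof of Theorem 3.1.* The implication 1 ⇒ 2 holds because Fréchet normal cones are closed, and 3 ⇒ 1 is Proposition 3.3(a).

Assume 2. The cone $M$ in Proposition 3.3 is isomorphic to $\Theta_0/\operatorname{lin}\Theta_0$. Since $\Theta_0$ is a face of $\Theta$, it is a product of a polyhedral cone and a face of a symmetric cone. By (J2), $M$ is a PS-cone. Propositions 3.3(b) and 3.5 now give $V=E\times E$, that is, $\delta=0$. □

We note that the hypothesis $AK\subseteq\operatorname{Im}B$ of [12, Theorem 3.1], where $X=\mathbb R^s$, is a special case of (6). Indeed, by Proposition 2.1(b), the $r$-dimensional space $\operatorname{span}K\times K^\perp$ meets $\operatorname{gph}A$ trivially, so $A(\operatorname{span}K)+K^\perp=\mathbb R^r$.

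### 3.3. Arbitrary closed convex cones

If the defect is one, a positive definiteness assumption can replace all structural information about $\Theta$.

**Theorem 3.6 (defect one).** Let (A1) and (A2) hold with an arbitrary closed convex cone $\Theta$. If $A$ is positive definite on $\operatorname{span}K$ and $\delta=1$, then $\operatorname{cl}\mathcal N\ne\widehat N_\Omega(\bar x,\bar z)$.

*Proof.* We use the notation of Proposition 3.3. Let $w\ne0$ be orthogonal to the left-hand side of (6), and let $a$ and $b$ be the projections of $w$ and $A^Tw$ onto $E$. Since $w\in\operatorname{span}K$ and $A^Tw\perp\operatorname{lin}K$, we have

$$V=\{(v,y)\in E^2\mid\langle b,v\rangle=\langle a,y\rangle\},\qquad\langle a,b\rangle=\langle w,Aw\rangle>0.$$

By Proposition 3.3(b), it suffices to show that $V$ is not exact. Suppose it is. Let $v$ and $y$ generate extreme rays of $M$ and $M^+$ with $\langle b,v\rangle\langle a,y\rangle>0$. After rescaling $y$, the pair $(v,y)$ is extreme for $V$, and so $\langle v,y\rangle=0$. Hence there are sets $\mathcal A$ and $\mathcal B$, with closed convex conic hulls $M$ and $M^+$, such that

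$$\langle b,v\rangle\langle a,y\rangle\langle v,y\rangle\le0\qquad\forall\,v\in\mathcal A,\ y\in\mathcal B.\tag{9}$$

We obtain a contradiction by showing that (9) implies $\langle a,b\rangle\le0$, for any proper cone $M$ and any $a,b\in E$. The proof is by induction on $\dim E$, the case $E=\{0\}$ being trivial. We may take $\mathcal A$ and $\mathcal B$ to be closed cones, so that $M=\operatorname{conv}\mathcal A$ and $M^+=\operatorname{conv}\mathcal B$.

Suppose first that $a\in\operatorname{span}G$ for a face $G\ne M$ of $M$. The set $\mathcal A\cap G$ generates $G$. The projection of $\mathcal B$ onto $\operatorname{span}G$ has closed convex conic hull $G^+$, since $M\cap\operatorname{span}G=G$. Projecting $b$ as well, we can apply the induction hypothesis in $\operatorname{span}G$. The case in which $b$ lies in the span of a face of $M^+$ other than $M^+$ is symmetric.

In the remaining case, split $\mathcal A$ into $\mathcal A_+,\mathcal A_0,\mathcal A_-$ according to the sign of $\langle b,\cdot\rangle$, and split $\mathcal B$ likewise according to the sign of $\langle a,\cdot\rangle$. With $\widetilde M:=(\mathcal B_+\cup\mathcal B_-)^+$, we have $M=\widetilde M\cap\mathcal B_0^+$. If $M\ne\widetilde M$, then some boundary point $v$ of $M$ is interior to $\widetilde M$. Since $a\perp\mathcal B_0$, we get $v\pm\varepsilon a\in M$ for small $\varepsilon>0$. This puts $a$ in the span of the face generated by $v$, which was excluded. Using symmetry, we conclude that

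$$M=(\mathcal B_+\cup\mathcal B_-)^+,\qquad M^+=(\mathcal A_+\cup\mathcal A_-)^+.\tag{10}$$

As $M$ and $M^+$ are pointed, both unions span $E$. Write $a=a_++a_-$ and $b=b_++b_-$ with $a_\pm\in\operatorname{span}\mathcal A_\pm$ and $b_\pm\in\operatorname{span}\mathcal B_\pm$. By (9), $\mathcal A_+\perp\mathcal B_+$ and $\mathcal A_-\perp\mathcal B_-$. Thus $\langle a_-,\cdot\rangle$ is positive on $\mathcal B_+$ and zero on $\mathcal B_-$, and (10) gives $a_-\in M$. In the same way, $-a_+\in M$ and $b_-,-b_+\in M^+$. Therefore

$$\langle a,b\rangle=\langle a_+,b_-\rangle+\langle a_-,b_+\rangle\le0.\qquad\square$$

Whether Theorem 3.1 holds in full for every closed convex cone $\Theta$ is left open.

## 4. USING THE DEFECT TO DECIDE THE VALIDITY OF STRONG STATIONARITY

The preceding results determine when S-stationarity is a necessary optimality condition for all objectives.

**Theorem 4.1 (S- versus M-stationarity).** Let (A1) and (A2) hold at $(\bar x,\bar z)\in\Omega$, and let $\Theta$ be a PS-cone.

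1. If $\delta=0$, then $(\bar x,\bar z)$ is S-stationary for every $C^1$ objective for which it is a local solution of (1).
2. If $\delta>0$, then there is a $C^1$ objective $f$ for which $(\bar x,\bar z)$ is the unique global solution of (1) and is M-stationary, but not S-stationary. The vectors $-\nabla f$ of such objectives cover a nonempty relatively open subset of $\widehat N_\Omega(\bar x,\bar z)$.

The conclusion of part 2 also holds under the assumptions of Theorem 3.6.

*Proof.* At a local solution, $-\nabla f\in\widehat N_\Omega(\bar x,\bar z)$. So part 1 follows from Theorem 3.1.

In part 2, the relatively open set $\widehat N_\Omega(\bar x,\bar z)\setminus\operatorname{cl}\mathcal N$ is nonempty by Theorem 3.1 or Theorem 3.6. By [17, Theorem 6.11], each of its elements equals $-\nabla f$ for a $C^1$ function $f$ attaining its minimum over $\Omega$ only at $(\bar x,\bar z)$. For such $f$, S-stationarity fails.

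It remains to verify M-stationarity. Let $(x,z)$ be close to $(\bar x,\bar z)$ and satisfy

$$x-u_0\in X,\qquad(z-u_1,-F(x,z)-u_2)\in\operatorname{gph}N_C$$

with small $u=(u_0,u_1,u_2)$. Applying [16, Theorem 2.1] with parameter $(x,u_1,u_2)$ and unknown $z-u_1$ gives $\|z-\sigma(x-u_0)\|=O(\|u\|)$. Hence $\operatorname{dist}((x,z),\Omega)=O(\|u\|)$, so the constraint system is metrically subregular. Local solutions of such systems are M-stationary ([9, Theorem 2 and Remark 1]). □

Counting dimensions in (6) shows that $\delta=0$ requires

$$\dim\operatorname{lin}T_X(\bar x)\ge\dim\operatorname{span}K-\dim\operatorname{lin}K.\tag{11}$$

One-sided control directions do not contribute to this count.

**Example 4.2 (semidefinite equilibria).** Let $C$ be the cone of positive semidefinite matrices and let (A2) hold. Diagonalize $\bar z$ and $\bar F$ simultaneously. Let $\alpha$ and $\gamma$ index their respective positive eigenvalues, and let $\beta$ contain the remaining indices. Taking for $g$ the Schur complement of the $\alpha\alpha$-block, one obtains

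$$Av=\nabla_zF\,v+\bar Fv\bar z^\dagger+\bar z^\dagger v\bar F,\qquad K=\{v\mid v_{\beta\beta}\succeq0,\ v_{\beta\gamma}=0,\ v_{\gamma\gamma}=0\},$$

where $\bar z^\dagger$ is the pseudoinverse. By Theorem 4.1, S-stationarity is necessary for optimality at $(\bar x,\bar z)$ for all $C^1$ objectives if and only if the linear system

$$w_{\beta\gamma}=0,\qquad w_{\gamma\gamma}=0,\qquad(A^Tw)_{\alpha,\,\alpha\cup\beta\cup\gamma}=0,\qquad B^Tw\perp\operatorname{lin}T_X(\bar x)$$

has no nonzero symmetric solution $w$. By (11), this is impossible with fewer than $|\beta|(|\beta|+1)/2$ two-sided control directions.

Finally, strong regularity cannot be omitted from Theorem 3.1.

**Example 4.3.** Let $C$ be a symmetric cone of dimension $r\ge2$ with unit element $e$. Let $X=\mathbb R$, $F(x,z)=xe-z$ and $(\bar x,\bar z)=(0,0)$. By spectral decomposition,

$$\Omega=\{(x,xc)\mid x\ge0,\ c\circ c=c\},\qquad\operatorname{conv}\Omega=\{(x,z)\mid z\in C,\ xe-z\in C\}.$$

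The latter system has the Slater point $(2,e)$, so the polar of $\operatorname{conv}\Omega$ is $\mathcal N$. Thus (5) holds with equality, although $\delta=r-1>0$.
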